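# Fixed-Time Tracking in Frequency-Varying Optimization: A Counterexample and a Short Proof for a Corrected Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Wan, and Parisio proposed a projected algorithm for coordinating assets that jointly provide frequency response. Their main theorem asserts that it reaches the optimal trajectory within an explicit time $T^{\max}$. That theorem is false as stated, so it admits no proof, simpler or otherwise. We give a counterexample for every choice of gains. We then prove the full conclusion, with the same $T^{\max}$, for a corrected algorithm in which the multiplier solves a scalar equation and the feedback has a constant prefactor. The problem assumptions remain smooth strongly convex costs and Slater's condition. The switching gain must now dominate an explicit multiple of the rate of change of frequency. The proof rests on one $\ell_1$ inequality and needs no penalty limit, gap function, or formula for the optimal trajectory.

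**Index Terms.** Frequency-varying optimization, fixed-time convergence, resource allocation.

## I. Introduction

Dynamic frequency response services require a provider to deliver a frequency-dependent amount of power before a deadline. When the provider is an Aggregated Response Unit (ARU), this amount must be divided among assets with different costs and power limits. In [1], Xu, Wan, and Parisio formulate the task as Frequency-Varying Optimization (FVO). Their main result, [1, Theorem 2], asserts exact tracking of the optimizer after a time independent of the initial state. Such a guarantee requires three things:

- Every asset stays within its limits.
- The stationarity residual vanishes by the deadline.
- The mismatch between delivered and required power vanishes by the same deadline.

The algorithm of [1] meets the first requirement but can fail the other two.

Fixed-time stability and the settling-time estimate used here come from [2], [3]. In [4], fixed-time dynamics are built from a proximal residual, and in [5], economic dispatch with capacity limits is solved in fixed time. In [6], [7], multipliers are treated as feedback inputs. In [8], that viewpoint is applied to fixed-time optimization under time-invariant equality constraints. The closest work to [1] is its precursor [9], whose Remark 2 notes an exponentially decaying mismatch and attributes it to digital chattering. We show that for the algorithm of [1], this decay is already present in continuous time.

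Our contributions, for smooth strongly convex costs under Slater's condition, are the following:

- We disprove [1, Theorem 2] with one asset and a quadratic cost. The same example disproves [1, Theorem 3], the extension to assets with internal dynamics.
- For the original algorithm and gain condition, with curvature at most $L$, we prove stationarity after time $\max\{1,\kappa_xL\}T^{\max}$, where $\kappa_x$ is the primal step size. Thereafter, while some asset is unsaturated, the tracking error lies between two decaying exponentials (Theorem 1).
- For a corrected algorithm and gain condition, we give a short proof of exact tracking by $T^{\max}$ (Theorem 2). Examples show why each change to the algorithm is made.

Section II collects elementary tools, and Section III sets up the problem. Section IV analyzes both algorithms. Section V contains the counterexamples, Section VI concludes, and Section VII is the Appendix.

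## II. Preliminaries

We abbreviate "locally absolutely continuous" to AC and "almost everywhere" to a.e. The median of three numbers is written $\operatorname{med}$. It is nondecreasing in each argument and 1-Lipschitz in the maximum norm. Put $\operatorname{Sign}(r)=\{\operatorname{sign}r\}$ for $r\ne0$ and $\operatorname{Sign}(0)=[-1,1]$.

Fix positive gains $\gamma_1,\gamma_2,\gamma_3,\kappa_x,\kappa_\lambda$ and an exponent $\nu\in(0,1)$, which is $p/q$ in [1]. Define

$$
\phi(r)=\big(\gamma_1|r|^{1-\nu}+\gamma_2|r|^{1+\nu}\big)\operatorname{sign}r,
\qquad
T^{\max}=\frac{\pi}{2\kappa_x\nu\sqrt{\gamma_1\gamma_2}}. \tag{1}
$$

The next lemma is standard. The time bound is that of [3].

**Lemma 1.**

(a) *Two AC functions have equal derivatives a.e. on the set where they agree.*

(b) *Let $z\ge0$ be AC. If $\dot z\le0$ a.e. on $\{z>0\}$, then $z$ is nonincreasing. If $\dot z\le-c\,\phi(z)$ a.e. on that set, with $c>0$, then $z(t)=0$ for all $t\ge\kappa_xT^{\max}/c$.*

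*Proof.* See Appendix A. ∎

## III. Frequency-Varying Optimization

### A. Problem Setup

Asset $i\in\{1,\dots,n\}$ delivers $x_i\in\Omega_i=[a_i,b_i]$, where $a_i<b_i$. Let $\Omega=\prod_i\Omega_i$. The frequency deviation $w(t)$, written $\Delta\omega_0$ in [1], is an exogenous AC signal. The required power is $d=c_{agg}h(w)$, where $c_{agg}>0$ and the delivery curve $h$ is continuous and piecewise affine. The optimal trajectory is

$$
x^\star(t)=\arg\min\Big\{\sum_i f_i(x_i,w(t)) : x\in\Omega,\ \sum_i x_i=d(t)\Big\}. \tag{2}
$$

The mismatch is $s=\sum_ix_i-d$. We write $f_{ix}=\partial f_i/\partial x_i$, and $f_{ixx},f_{ix\omega}$ for its derivatives in $x_i$ and $w$.

**Assumption 1.** Each $f_{ix}$ is continuously differentiable, and $f_{ixx}\ge m>0$.

**Assumption 2.** $\sum_ia_i<d(t)<\sum_ib_i$ for all $t\ge0$.

These are the assumptions of [1], with the differentiability used in its chain-rule computations made explicit. By compactness and strict convexity, $x^\star(t)$ exists and is unique.

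The tracking problem, called TOT-1 in [1], is to choose $\dot x=u$ so that $x$ stays in $\Omega$ and equals $x^\star$ from time $T^{\max}$ onward. Any prescribed deadline is then met by choosing $\gamma_1\gamma_2$ large enough.

### B. The Residual as a Median

For a multiplier $\lambda$, let $F_i=\kappa_x[f_{ix}(x_i,w)+\lambda]$. The residual in [1] is $e_i=x_i-\mathcal P_{\Omega_i}(x_i-F_i)$, where $\mathcal P$ denotes projection. Since $\Omega_i$ is an interval,

$$
e_i=E_i(x_i,w,\lambda):=\operatorname{med}\{x_i-b_i,\ F_i,\ x_i-a_i\}. \tag{3}
$$

The Karush–Kuhn–Tucker conditions [10, Section 5.5.3] provide a $\lambda^\star$ with $E_i(x_i^\star,w,\lambda^\star)=0$ for all $i$. Set

$$
\theta=\min\{1,\kappa_xm\}.
$$

**Lemma 2.** *Let Assumptions 1–2 hold.*

(a) *$E_i$ is nondecreasing in $\lambda$, and $E_i-\theta x_i$ is nondecreasing in $x_i$.*

(b) *If $e=0$, then $\|x-x^\star\|_1=|s|$.*

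*Proof.* All three arguments of the median have the properties in (a), so the median has them too.

For (b), suppose $\lambda\ge\lambda^\star$. Then $E_i(x_i^\star,w,\lambda)\ge0=E_i(x_i,w,\lambda)$, so $x_i^\star\ge x_i$ for every $i$. If $\lambda\le\lambda^\star$, these inequalities reverse. The differences $x_i-x_i^\star$ therefore share a sign, and their sum is $s$. ∎

## IV. Algorithmic Design

Both algorithms below have the form

$$
\dot x_i\in-k_i\big[\phi(e_i)+\gamma_3\operatorname{Sign}(e_i)\big],\qquad x(0)\in\Omega, \tag{4}
$$

with $k_i>0$. Solutions are AC and satisfy (4) a.e.

Every solution stays in $\Omega$, whatever the multiplier does. Indeed, $x_i>b_i$ gives $e_i\ge x_i-b_i>0$ and hence $\dot x_i<0$. By Lemma 1(b), $\max\{x_i-b_i,0\}$ remains zero. The lower limit is symmetric.

### A. The Original Algorithm

Algorithm 1 of [1] uses

$$
k_i=1/f_{ixx},\qquad \dot\lambda=\kappa_\lambda s+\beta_J, \tag{5}
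$$

with $\lambda(0)$ arbitrary. Here $J=\{i:a_i<x_i-F_i<b_i\}$, $\beta_\emptyset=0$, and otherwise

$$
R_J=\sum_{i\in J}\frac1{f_{ixx}},\qquad
\beta_J=-\frac1{R_J}\Big(\dot d+\sum_{i\in J}\frac{f_{ix\omega}\dot w}{f_{ixx}}\Big). \tag{6}
$$

At $e_i=0$, the algorithm prescribes a feedforward velocity $\alpha_i$. It equals $-(f_{ix\omega}\dot w+\beta_J)/f_{ixx}$ for $i\in J$ and zero otherwise.

Solutions are taken in Filippov's sense [1, Remark 2], [11]. The surface $e_i=0$ has measure zero, so Filippov's construction replaces $\alpha_i$ by the interval in (4). It also replaces $\beta_J$ by a convex combination over sets $J$ that occur arbitrarily near the current state.

The assertion of [1, Theorem 2] is that Assumptions 1–2 and

$$
\gamma_3\ge|\dot\lambda+f_{ix\omega}\dot w|\quad\text{for all } i \text{ and } t \tag{7}
$$

imply $x(t)=x^\star(t)$ for all $t\ge T^{\max}$. Section V-A disproves this. The following holds instead.

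**Theorem 1.** *Let Assumptions 1–2 hold. Consider a solution of Algorithm 1 along which $f_{ixx}\le L$ for all $i$ and (7) holds a.e. Put $T_1=\max\{1,\kappa_xL\}T^{\max}$.*

(a) *For $t\ge T_1$, we have $e=0$ and $\|x-x^\star\|_1=|s|$.*

(b) *Let $t\ge T_1$ and $\tau\ge0$. If at each time in $[t,t+\tau]$ some asset is strictly within its limits, then*

$$
|s(t)|\exp(-n\kappa_\lambda\tau/m)\le|s(t+\tau)|\le|s(t)|\exp(-\kappa_\lambda\tau/L). \tag{8}
$$

*Proof.* (a) By (3) and Lemma 1(a), $\dot e_i$ equals $\dot x_i$ or $\dot F_i$ a.e. Where $e_i>0$,

$$
\dot x_i\le-\phi(e_i)/L,\qquad
\dot F_i=\kappa_x\big[-\phi(e_i)-\gamma_3+f_{ix\omega}\dot w+\dot\lambda\big]\le-\kappa_x\phi(e_i).
$$

The case $e_i<0$ is symmetric. Apply Lemma 1(b) to $|e_i|$ with $c=\min\{\kappa_x,1/L\}$, and then apply Lemma 2(b).

(b) When $e=0$, an interior asset has $F_i=0$, whereas $F_i\ne0$ places $x_i-F_i$ outside $\Omega_i$. So each nearby $J$ contains every interior asset, and all its members have $F_i=0$. In particular, $J\ne\emptyset$.

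By Lemma 1(a), at almost every time, $\dot F_i=0$ for $i\in J$ and $\dot x_i=0$ for $i\notin J$. Hence

$$
\dot s=-\sum_{i\in J}\frac{f_{ix\omega}\dot w+\dot\lambda}{f_{ixx}}-\dot d=-R_J(\dot\lambda-\beta_J). \tag{9}
$$

Divide by $R_J\in[1/L,n/m]$ and take the convex combination that defines $\dot\lambda$. This gives $\dot s=-\kappa_\lambda Rs$ for some $R(t)\in[1/L,n/m]$, and (8) follows. ∎

**Remark 1.** Two steps of the proof in [1] fail. The passage from its (34) to its (35) needs $e_i^2\ge2W$ for the Lyapunov function $W$ used there, but the available inequality is $e_i^2\le2W$. Also, the equality $s=0$ enters its (38) as a candidate and is never derived for the actual solution. By (8), a nonzero mismatch cannot reach zero after $T_1$ while some asset remains unsaturated.

### B. The Corrected Algorithm

Algorithm 1′ keeps (3)–(4) and replaces (5) by

$$
k_i=\kappa_xn^{\nu/2}/\theta, \tag{10}
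$$

$$
\sum_iE_i(x_i,w,\lambda)=\theta s. \tag{11}
$$

At each time, $\lambda$ is any root of (11). Now $e=0$ forces $s=0$, and therefore $x=x^\star$ by Lemma 2(b).

The left side of (11) is continuous in $\lambda$ and runs from $\sum_i(x_i-b_i)$ to $\sum_i(x_i-a_i)$. A root thus exists on the open set

$$
\mathcal O=\Big\{(x,w):\sum_i(x_i-b_i)<\theta s<\sum_i(x_i-a_i)\Big\}.
$$

By Assumption 2 and $0<\theta\le1$, this set contains $(x,w(t))$ for all $x\in\Omega$ and $t\ge0$.

To compare two triples $(x,w,\lambda)$ and $(x',w',\lambda')$, change one argument at a time. This gives $e'-e=A+B+C$, where

$$
\begin{aligned}
A_i&=E_i(x_i,w',\lambda)-E_i(x_i,w,\lambda),\\
B_i&=E_i(x_i',w',\lambda)-E_i(x_i,w',\lambda),\\
C_i&=E_i(x_i',w',\lambda')-E_i(x_i',w',\lambda).
\end{aligned}
$$

**Lemma 3.** *Let Assumptions 1–2 hold. If both triples satisfy (11), then*

$$
\|C\|_1\le\|B\|_1-\theta\|x'-x\|_1+\|A\|_1+\theta|d'-d|. \tag{12}
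$$

*On $\mathcal O$, the residual $e$ is independent of the chosen root and locally Lipschitz in $(x,w)$.*

*Proof.* Subtracting the two instances of (11) gives

$$
\sum_iC_i=-\sum_i\big[B_i-\theta(x_i'-x_i)\big]-\sum_iA_i-\theta(d'-d).
$$

By Lemma 2(a), the $C_i$ share a sign, and $|B_i-\theta(x_i'-x_i)|=|B_i|-\theta|x_i'-x_i|$. Taking absolute values proves (12).

By (3), $A$ and $B$ are locally $O(|w'-w|+\|x'-x\|_1)$, uniformly in $\lambda$. By (12), so is $C$. This proves the last assertion. ∎

**Theorem 2.** *Let Assumptions 1–2 hold. From every $x(0)\in\Omega$, Algorithm 1′ has a solution on $[0,\infty)$, and all solutions stay in $\Omega$. If along a solution*

$$
\gamma_3\ge G(t):=2\sum_i|f_{ix\omega}\dot w|+m|\dot d|\quad\text{a.e.}, \tag{13}
$$

*then $x(t)=x^\star(t)$ for all $t\ge T^{\max}$. In particular, $u=\dot x^\star$ a.e. after $T^{\max}$.*

*Proof.* Invariance was shown after (4), and existence is verified in Appendix B.

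By Lemma 3, $e$ and $V=\|e\|_1$ are AC. Almost every $t$ has the following properties: $x,w,d,e,V$ are differentiable, (4) and (13) hold, and $\dot e_i=0$ whenever $e_i=0$. Fix such a $t$, and let primes denote values at $t+\delta$ with $\delta\downarrow0$. We claim that

$$
|e_i'|-|e_i|\le|A_i|-|B_i|+|C_i|+o(\delta). \tag{14}
$$

If $e_i>0$, then $x_i$ decreases on $[t,t+\delta]$. Thus $B_i\le0$, and the left side equals $A_i-|B_i|+C_i$. The case $e_i<0$ is symmetric. If $e_i=0$, then $e_i'=A_i+B_i+C_i=o(\delta)$, so $|B_i|\le|A_i|+|C_i|+o(\delta)$. This proves (14).

Sum (14) over $i$ and insert (12). The terms $\|B\|_1$ cancel, leaving

$$
V'-V\le-\theta\|x'-x\|_1+2\|A\|_1+\theta|d'-d|+o(\delta).
$$

Since $|A_i|\le\kappa_x|f_{ix\omega}\dot w|\delta+o(\delta)$ and $\theta\le\kappa_xm$, we obtain

$$
\dot V\le-\theta\|\dot x\|_1+\kappa_xG. \tag{15}
$$

If $V>0$, some $e_i$ is nonzero, so (4) and (10) give

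$$
\theta\|\dot x\|_1\ge\kappa_xn^{\nu/2}\Big[\gamma_3+\sum_i\phi(|e_i|)\Big]
\ge\kappa_x\gamma_3+\kappa_x\sqrt n\,\phi(V/\sqrt n).
$$

The last step uses $\sum_i|e_i|^{1-\nu}\ge V^{1-\nu}$ and $\sum_i|e_i|^{1+\nu}\ge n^{-\nu}V^{1+\nu}$.

By (13) and (15), $z=V/\sqrt n$ satisfies $\dot z\le-\kappa_x\phi(z)$ a.e. on $\{z>0\}$. Lemma 1(b) gives $e=0$ for $t\ge T^{\max}$. Then $s=0$ by (11), and $x=x^\star$ by Lemma 2(b). ∎

Unlike (7), condition (13) does not involve $\dot\lambda$. It can be checked in advance from bounds on $w$ and $\dot w$. For frequency-independent costs, it reads $\gamma_3\ge m|\dot d|$.

The original prefactor can be kept at the price of a gain that depends on the curvature.

**Corollary 1.** *Let Assumptions 1–2 hold, and use (3), (4), and (11) with $k_i=1/f_{ixx}$. Suppose $f_{ixx}\le L$ and $G\le\bar G$ along a solution, and put $D=\sum_i(b_i-a_i)$. If*

$$
\gamma_3\ge\frac L\theta\Big(\kappa_x\bar G+\frac D{T^{\max}}\Big),
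$$

*then $x(t)=x^\star(t)$ for all $t\ge T^{\max}$.*

*Proof.* The derivation of (15) used neither (10) nor (13). It now gives $\dot V\le-\theta\gamma_3/L+\kappa_x\bar G\le-D/T^{\max}$ a.e. on $\{V>0\}$. Moreover, $V(0)\le D$ by (3). ∎

**Remark 2.** The residual and the feedback nonlinearity are those of [1], [9]. Choosing the multiplier by feedback is an established idea [6]–[8]. For $\theta=1$, the point $x-e$ is the projection of a gradient step onto the feasible set of (2), so $e$ is the type of residual used in [4]. Lemma 3 follows the principle of Crandall and Tartar [12] that monotonicity and a conserved sum yield an $\ell_1$ estimate.

**Remark 3.** Equation (11) is the multiplier equation of a continuous quadratic knapsack problem and can be solved in $O(n)$ operations [13]. This step is centralized. For quadratic costs, it is the same kind of computation as solving (2) at one instant. Section V-C shows that no continuous multiplier can replace it in general.

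## V. Case Studies

All examples satisfy Assumptions 1–2 and use $\Omega_i=[0,1]$ and $c_{agg}=2$. The delivery curves in [1] are invertible on their sloped parts. Hence every Lipschitz demand $d(t)\in(0,2)$ comes from a bounded Lipschitz frequency signal.

### A. Failure of Exact Tracking

Fix any gains. Take $n=1$, $f=x^2/2$, $x(0)=0$, and $0<\varepsilon<\min\{1,\gamma_3/\kappa_\lambda\}$. Then $x^\star=d$.

*Decaying demand.* Let $d(t)=\varepsilon\exp(-t)$ and consider

$$
x(t)=0,\qquad\lambda(t)=1+\kappa_\lambda\varepsilon\exp(-t).
$$

Here $F>0$, so $e=0$, $J=\emptyset$, and $\alpha=\beta_J=0$. Also $\dot\lambda=-\kappa_\lambda d=\kappa_\lambda s$. The pair therefore solves Algorithm 1 for all time, both classically and in Filippov's sense. It is the only solution from this initial state, because $x>0$ and $\lambda>0$ would force $\dot x<0$.

Condition (7) holds because $|\dot\lambda|\le\kappa_\lambda\varepsilon<\gamma_3$. Yet $x(t)\ne x^\star(t)$ for every $t$. **This disproves [1, Theorem 2].**

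With control input $r\equiv0$, the same pair solves Algorithm 2 of [1]. All its feedforward terms vanish, and its gain condition reduces to $\gamma_3\ge|\dot\lambda|$. Both $r$ and $x$ lie on the boundary, a case in which [1, Theorem 3] asserts $x=x^\star$. That theorem is therefore false as well.

*Constant demand.* The failure does not depend on the demand approaching a limit of $\Omega$. Let $d\equiv\varepsilon$ and choose any $t_0\ge0$. Define

$$
\begin{aligned}
&x=0,\quad\lambda=\kappa_\lambda\varepsilon(t_0-t)&&\text{for }t\le t_0,\\
&x=-\lambda=\varepsilon\big[1-\exp(-\kappa_\lambda(t-t_0))\big]&&\text{for }t\ge t_0.
\end{aligned}
$$

Then $e=0$, $\beta_J=0$, $\dot\lambda=\kappa_\lambda s$, and $|\dot x|,|\dot\lambda|<\gamma_3$. This is a Filippov solution satisfying (7). The asset delivers nothing until the arbitrary time $t_0$ and never reaches its target.

### B. The Role of the Prefactor

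Take $n=1$, $f=Lx^2/2$, $d\equiv1/2$, and $x(0)=1$, with the original prefactor $k=1/L$. Since $|e|\le1$, every multiplier law gives $|\dot x|\le(\gamma_1+\gamma_2+\gamma_3)/L$. If

$$
L>2(\gamma_1+\gamma_2+\gamma_3)T^{\max},
$$

then $x>1/2=x^\star$ throughout $[0,T^{\max}]$, although $G=0$. Changing only the multiplier therefore requires gains that grow with the curvature, as in Corollary 1.

Now use (5) with $\lambda(0)=0$ and $\gamma_3\ge\kappa_\lambda/2$. Then (7) holds, while $\lambda\ge0$ and $e>0$ on $[0,T^{\max}]$. So $T_1$ cannot be replaced by $T^{\max}$ in Theorem 1(a).

### C. The Role of the Algebraic Multiplier

Take $n=2$, $f_1=x_1^2/2$, $f_2=x_2^2/2+2x_2$, and any constant $k_1=k_2=k>0$. This covers both prefactors considered above. Let $d=1+\varepsilon\sin t$ with $0<\varepsilon<\min\{1,\gamma_3,k\gamma_3\}$. Then (13) holds with $m=1$, and

$$
x^\star=\big(\min\{d,1\},\ \max\{d-1,0\}\big).
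$$

Suppose a solution of (4) equals $x^\star$ from some time onward. Then $|\dot x_i|\le\varepsilon<k\gamma_3$, which forces $e=0$ a.e. Hence $\lambda=-d>-1$ a.e. where $d<1$, and $\lambda=-1-d<-2$ a.e. where $d>1$.

No continuous function has both properties. Exact tracking by (4) thus cannot be recovered through any differential equation for $\lambda$.

## VI. Conclusions

The fixed-time tracking theorem of [1] does not hold for the algorithm as published. Its conclusion and deadline are recovered under Assumptions 1–2 by using (10)–(11) and the gain condition (13). The proof reduces to the monotonicity of a median and one scalar integral.

These results concern exact convergence in continuous time and do not contradict the small errors seen in the simulations of [1]. We have not given a distributed version of Algorithm 1′, nor a corrected theorem for assets with internal dynamics.

## VII. Appendix

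### A. Proof of Lemma 1

(a) The zero set of the difference has at most countably many isolated points. At any other zero where the difference is differentiable, its derivative vanishes.

(b) By (a), $\dot z=0$ a.e. on $\{z=0\}$, so $z$ is nonincreasing. If $z(t)>0$, then $z>0$ on $[0,t]$. Dividing the differential inequality by $\phi(z)$, integrating, and substituting $v=r^\nu$ gives

$$
ct\le\int_{z(t)}^{z(0)}\frac{dr}{\phi(r)}
<\frac1\nu\int_0^\infty\frac{dv}{\gamma_1+\gamma_2v^2}=\kappa_xT^{\max}.\qquad∎
$$

### B. Existence of Solutions in Theorem 2

We use the basic existence and continuation theorem for differential inclusions [11, §7]. It applies to a right-hand side that is upper semicontinuous on an open set of pairs $(t,x)$ and has nonempty compact convex values. A solution then starts from every point, and each solution continues until it leaves any given compact subset.

Extend $w$ by $w(0)$ to negative times. By Lemma 3, $e$ is continuous on the open set $\{(t,x):(x,w(t))\in\mathcal O\}$, so (4) meets these hypotheses. This set contains $[0,t_1]\times\Omega$ for every $t_1$, and solutions cannot leave $\Omega$. They therefore extend to $[0,\infty)$. ∎

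## References

[1] Y. Xu, Q. Wan, and A. Parisio, "Frequency-varying optimization: A control framework for new dynamic frequency response services," *IEEE Trans. Power Syst.*, 2025, doi:10.1109/TPWRS.2025.3611641. Numbering follows arXiv:2509.18935.

[2] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, no. 8, pp. 2106–2110, 2012.

[3] S. Parsegov, A. Polyakov, and P. Shcherbakov, "Nonlinear fixed-time control protocol for uniform allocation of agents on a segment," in *Proc. IEEE Conf. Decision and Control*, 2012.

[4] K. Garg, M. Baranwal, R. Gupta, and M. Benosman, "Fixed-time stable proximal dynamical system for solving MVIPs," arXiv:1908.03517.

[5] M. Baranwal, K. Garg, D. Panagou, and A. O. Hero, "Robust distributed fixed-time economic dispatch under time-varying topology," arXiv:1910.14214.

[6] A. Allibhoy and J. Cortés, "Control-barrier-function-based design of gradient flows for constrained nonlinear programming," *IEEE Trans. Autom. Control*, vol. 69, no. 6, pp. 3499–3514, 2024.

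[7] V. Cerone, S. M. Fosson, S. Pirrera, and D. Regruto, "A new framework for constrained optimization via feedback control of Lagrange multipliers," *IEEE Trans. Autom. Control*, 2025.

[8] B. Diana, P. Singh, S. Kamal, S. Ghosh, and B. Bandyopadhyay, "A fixed-time sliding-mode framework for constraint optimization," arXiv:2605.26885.

[9] Y. Xu, T. Gong, Z. Ding, and A. Parisio, "Distributed feedback-feedforward algorithms for time-varying resource allocation," arXiv:2408.03912.

[10] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[11] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[12] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, pp. 385–390, 1980.

[13] K. C. Kiwiel, "Breakpoint searching algorithms for the continuous quadratic knapsack problem," *Math. Program.*, vol. 112, pp. 473–491, 2008.
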